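# The price of a unique root: estimating equations and empirical likelihood regions for the Generalized Pareto parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_k$ be excesses over a threshold, to which a Generalized Pareto Distribution with tail index $\gamma$ and scale $\sigma$ is fitted. Worms and Worms (2010) built empirical likelihood regions for $(\gamma,\sigma)$ on the equations of Zhang (2007), which never have two roots but are efficient for only one value of $\gamma$. We prove that this defect is unavoidable. A scale equivariant pair of estimating equations which never has two roots is efficient for at most one tail index, and on any compact range its loss of efficiency is at least a fixed multiple of the loss of one of Zhang's pairs. The obstruction is a distribution, unique up to scale, for which every $\gamma>-1$ is a maximum likelihood value. This distribution also leads to the exact worst case for the likelihood equations: $2k-2$ roots and $k-1$ local maxima. Regions built on the likelihood equations can thus have $2k-2$ components, whereas those built on Zhang's equations are always connected.

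## 1. Introduction

In the Peaks-Over-Threshold method, which rests on the theorems of Balkema and de Haan (1974) and Pickands (1975), the excesses $Y_1,\dots,Y_k$ over a high threshold are modelled by a Generalized Pareto Distribution (GPD) $G_\theta$, $\theta=(\gamma,\sigma)$. Its density is
$$f_\theta(y)=\frac1\sigma\Big(1+\frac{\gamma y}{\sigma}\Big)^{-1/\gamma-1},\qquad y>0,\quad \sigma+\gamma y>0,$$
the case $\gamma=0$ being defined by continuity. Under $G_\theta$, the residual $E=\gamma^{-1}\log(1+\gamma Y/\sigma)$ is standard exponential. Zhang (2007) proposed to fix some $r<1/2$ and to solve
$$\frac1k\sum_{i=1}^kE_i=1,\qquad \frac1k\sum_{i=1}^ke^{rE_i}=\frac1{1-r}.\tag{1}$$
The likelihood equations are obtained when the constant $r$ is replaced by $-\gamma$.

This small difference has large consequences. The likelihood equations are efficient for all $\gamma>-1/2$ (Smith, 1987), but they may have several roots. Zhang's equations have a single root, but they are efficient only at $\gamma=-r$. Worms and Worms (2010) combined (1) with the empirical likelihood method of Owen (1990) and Qin and Lawless (1994), and obtained asymptotically valid confidence regions for $(\gamma,\sigma)$. Uniqueness matters even more there than in point estimation, because an empirical likelihood region contains every root of its equations, at every level.

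It is then natural to ask how close to the likelihood equations one can get without creating a second root. One could let $r$ vary slowly with $\gamma$, or use other functions altogether. We show that no scale equivariant choice is efficient at two tail indices, and that none reduces the loss of efficiency of Zhang's family by more than a constant factor. The proof rests on the fact that the GPD profile likelihood of one particular distribution is exactly flat. The same fact allows us to find the largest possible number of roots and of local maxima of the GPD likelihood, for every sample size.

Multiple roots of the GPD likelihood equations are discussed by Grimshaw (1993), whose reduction to one variable we use; see also the review in the supplement to Arendarczyk et al. (2023). Zhou (2009) proved that a consistent root exists. We know of no earlier sharp count, nor of any efficiency bound for GPD equations with a unique root. For multiple roots in other models, see Reeds (1985) and Small et al. (2000).

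The closest efficiency bound seems to be that of Feng et al. (2024), who determine the price of a convex loss in linear regression. Their constraint is the monotonicity of a scalar function. With two parameters, uniqueness is much weaker than convexity and may cost nothing, as in the Cauchy location-scale model (Copas, 1975). We assume neither convexity nor that the equations derive from a loss function.

The results are stated in Section 2 and illustrated in Section 3. They are proved in Section 4, with two lemmas postponed to the Appendix.

## 2. Methodology and statement of the results

### 2.1. Notations and assumptions

A *sample* is a finite list $y_1,\dots,y_k$ of positive numbers, ties being allowed. A parameter $\theta$ is *admissible* for it if $\sigma>0$ and $\sigma+\gamma\max_i y_i>0$. We write $P\varphi=\int\varphi\,dP$, and identify a sample with its empirical distribution.

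Given an $\mathbb R^2$-valued function $g(y,\theta)$, a *root* for $P$ is an admissible $\theta$ such that $Pg(\cdot,\theta)=0$. The empirical log-likelihood ratio and the confidence region are
$$l(\theta)=-2\log\max\Big\{\prod_{i=1}^k kp_i\ :\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_i\,g(y_i,\theta)=0\Big\},\qquad \mathcal R(c)=\{\theta: l(\theta)\le c\},$$
with $l=+\infty$ if there are no such weights.

**Definition 1.** Let $\Gamma\subset(-1/2,\infty)$ be an open interval, for instance $(0,\infty)$. A *system* is a family of $\mathbb R^2$-valued functions $g(\cdot,\theta)$, $\theta\in\Gamma\times(0,\infty)$. Each is continuous on $\{y>0:\sigma+\gamma y>0\}$, and has mean zero and a finite invertible covariance matrix $B$ under $G_\theta$. The system is *equivariant* if $g(y,\gamma,\sigma)=g(y/\sigma,\gamma,1)$. It is *single-rooted* if no sample has two roots.

Let $s=\nabla_\theta\log f_\theta$, let $I$ be the Fisher information, and let $A=-G_\theta(gs^t)$. The efficiency and the deficiency of the system are
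$$\operatorname{eff}(\theta)=\frac{\det(A^tB^{-1}A)}{\det I}\in[0,1],\qquad \delta(\theta)=\sqrt{1-\operatorname{eff}(\theta)}.$$
The system is *efficient* at $\theta$ if $\delta(\theta)=0$. For an equivariant system, these quantities depend on $\gamma$ only. Under the usual smoothness conditions, $(A^tB^{-1}A)^{-1}$ is the asymptotic covariance of the root, and $\operatorname{eff}^{-1/2}$ is the factor by which the area of the confidence region exceeds that given by maximum likelihood.

We write *Zhang's system* as
$$g_r(y,\theta)=\big(E-1,\ \psi_r(E)\big)^t,\qquad \psi_r(x)=\frac{e^{rx}-1-rx}{r^2}-\frac1{1-r},\qquad r<\tfrac12,$$
with $\psi_0(x)=x^2/2-1$. For $r\ne0$, it gives the equations (1) and the same ratio $l$ as in Worms and Worms (2010). By Lemma 3 of the Appendix, its deficiency is
$$\delta_r(\gamma)=\frac{|\gamma+r|}{1+\gamma-r}.\tag{2}$$
For $g_r$ and for the score $s$, we let $\theta$ range over all admissible values, with no restriction on $\gamma$.

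The following result is due to Seymour and Zaslavsky (1984).

**Lemma 1.** *Let $\nu$ be a probability measure with full support on an interval $J$, and let $\varphi:J\to\mathbb R^d$ be continuous and integrable. For every sufficiently large $k$, there are $y_1,\dots,y_k\in J$ such that $k^{-1}\sum_i\varphi(y_i)=\nu\varphi$.*

### 2.2. Confidence regions based on Zhang's equations

We first describe what a unique root provides. Let $q_r$ be the unique solution in $(0,1)$ of $(1-q)\psi_r(0)+q\psi_r(1/q)=0$, and let
$$c_k=-2\log(kq_r)-2(k-1)\log\frac{k(1-q_r)}{k-1}.$$
For the customary choice $r=-1/2$, one has $q_r\approx0.57$, and $c_k$ grows like $1.7\,k$.

**Theorem 1.** *Let $r<1/2$ and $g=g_r$.*

*(i) Every sample has at most one root. For every $c$, the region $\mathcal R(c)$ is connected (possibly empty), so that its projection on the $\gamma$ axis is an interval.*

*(ii) Suppose that the sample consists of $k\ge3$ distinct values, that $kq_r>1$ and that $0<c<c_k$. Then $\mathcal R(c)$ is diffeomorphic to a closed disc, and the root is the only critical point of $l$ in it.*

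The uniqueness of the root is Zhang's result. Connectedness of the regions for smooth functions of a mean goes back to Hall and La Scala (1990).

**Remark 1.** Conversely, suppose that $g$ is continuous in $\theta$ and that a sample has $N$ isolated roots. The function $l$ is lower semicontinuous and vanishes exactly at the roots, so it has a positive minimum on a small circle around each of these $N$ points. Hence $\mathcal R(c)$ has at least $N$ components for small $c$. Repeating each observation $n$ times multiplies $l$ by $n$, so the same happens at any prescribed level $c$ for a suitable sample.

### 2.3. Roots of the likelihood equations

Let $V$ be uniform on $(0,\pi)$. We call *Lambert law* the distribution $\mu$ of
$$Y=\frac{\sin V}{V}\,e^{V\cot V}.$$
The logarithmic derivative of this function of $V$ is $-\{(1-V\cot V)^2+V^2\}/V<0$. Thus $\mu$ is carried by $(0,e)$, where it has a positive continuous density. This measure is known from the integral representations of Lambert's function (Kalugin et al., 2011). Its role in the GPD model seems to be new.

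**Theorem 2.** *For every $\gamma>-1$, the point $(\gamma,e^{-\gamma})$ is a root of the likelihood equations for $\mu$, and it maximizes $\theta\mapsto\mu\log f_\theta$.*

*Conversely, let $P$ be a distribution on $(0,\infty)$ with $P\log(1+Y)<\infty$. If the roots of its likelihood equations have an accumulation point in $(0,\infty)^2$, then $P$ is a rescaling of $\mu$.*

No finite sample is so degenerate. The next result says exactly how far a sample can go.

**Theorem 3.** *(i) For a sample with $m$ distinct values, the likelihood equations have at most $2m-2$ roots, and the likelihood has at most $m-1$ local maxima.*

*(ii) For every $k\ge2$, there is a nonempty open set of samples of size $k$ with exactly $2k-2$ roots and exactly $k-1$ local maxima. All these maxima have $\gamma>0$.*

By Remark 1, a region based on the likelihood equations can therefore have $2k-2$ components, each containing a root.

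### 2.4. Efficiency of single-rooted systems

Our main result states that a system which is nearly efficient at two tail indices inherits the multiple roots of the likelihood equations.

**Theorem 4.** *Let $K\subset\Gamma$ be a compact interval. There is $\kappa>0$, depending only on $K$, such that the following holds for every system and all $\gamma_1<\gamma_2$ in $K$.*

*(i) Suppose that the system is equivariant and that*
$$\delta(\gamma_1)+\delta(\gamma_2)<\kappa\,(\gamma_2-\gamma_1).$$
*Then, for every sufficiently large $k$, some sample of size $k$ has a root with tail index $\gamma_1$ and a root with tail index $\gamma_2$.*

*(ii) Let $a>0$ and $\theta_j=(\gamma_j,ae^{-\gamma_j})$. Suppose, without assuming equivariance, that*
$$\delta(\theta_1)+\delta(\theta_2)<\kappa\,(\gamma_2-\gamma_1)^3 .$$
*Then, for every sufficiently large $k$, some sample of size $k$ has both $\theta_1$ and $\theta_2$ as roots.*

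**Corollary 1.** *Consider a single-rooted system.*

*(i) If it is equivariant, it is efficient for at most one tail index. Moreover, for every compact interval $K\subset\Gamma$, there is $r<1/2$ such that*
$$\delta(\gamma)\ \ge\ \kappa'\,\delta_r(\gamma)\qquad\text{for all }\gamma\in K,$$
*where $\kappa'>0$ depends only on $K$.*

*(ii) In all cases, it is efficient at no more than one point of each curve $\gamma+\log\sigma=\text{constant}$. In particular, if $\delta$ is measurable, the system is inefficient at almost every $\theta$.*

**Remark 2.** By (2) and Theorem 1, Zhang's systems attain both "at most one" bounds, and the exponent $1$ in Theorem 4(i) cannot be lowered. The curves in Corollary 1(ii) are the level curves of the entropy $1+\gamma+\log\sigma$ of $G_\theta$.

## 3. Examples

### 3.1. Three excesses with two likelihood maxima

Consider the sample $(0.001,\ 1,\ 3.8)$. Let $\Phi$ be its profile log-likelihood as a function of $b=\gamma/\sigma$, given in (4) below. For $b\neq0$, the derivative $\Phi'(b)$ has the sign of the function $w(b)$ defined in (6). One finds
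$$\Phi'(0)\approx0.0077,\qquad w(1/2)\approx-0.0016,\qquad w(10)\approx0.31 .$$
Moreover, $\Phi$ tends to $+\infty$ at the left end of its domain and to $-\infty$ at the right end. So there are four roots, the largest number allowed for $k=3$. Two of them are local maxima, one with $0<\gamma<1/2$ and the other with $\gamma>2$.

### 3.2. Two single-rooted systems

Zhang's system with $r=-1/2$ has efficiency $8/9$, $1$, $24/25$ and $88/169$ at $\gamma=0$, $1/2$, $1$ and $5$ respectively.

The second example shows that equivariance is needed in Corollary 1(i). Fix $b_0>0$, put $u_j(y)=(1+b_0y)^{-j}$, and let $g$ have components
$$u_j(y)(\sigma+\gamma y)-\int_0^yu_j(x)\,dx,\qquad j=1,2.$$
They are centred because $(\sigma+\gamma y)f_\theta(y)$ is the survival function of $G_\theta$. The equations are linear in $(\gamma,\sigma)$. For a nonconstant sample their determinant is nonzero, since $u_2/u_1$ is strictly monotone, and for a constant sample they are incompatible. So the system is single-rooted.

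When $\gamma=b_0\sigma$, the components are $\sigma(1-E)$ and $(\sigma-y)/(1+b_0y)$, which span the scores. The system is therefore efficient along this half-line, which contains every positive tail index and meets each entropy curve exactly once.

## 4. Proofs

We begin with Theorem 2, on which Theorems 3 and 4 depend. Theorem 1 is independent of the others and is proved last.

We use the coordinates $(b,\sigma)$, where $b=\gamma/\sigma$ (the opposite of Zhang's sign convention), and the function
$$\Lambda_b(y)=\int_0^y\frac{dx}{1+bx}=\frac{\log(1+by)}b .$$
Then $E=\Lambda_b/\sigma$ and $\log f_\theta=-\log\sigma-(\sigma^{-1}+b)\Lambda_b$. For $\gamma>-1$, the scores are
$$\partial_\sigma\log f_\theta=\frac{\Lambda_b-\sigma}{\sigma^2},\qquad \partial_b\log f_\theta=-(\Lambda_b-\sigma)-\frac{1+\gamma}\sigma\Big(\partial_b\Lambda_b+\frac{\sigma^2}{1+\gamma}\Big).\tag{3}$$

### 4.1. Proof of Theorem 2

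For a distribution $P$, put $\gamma_P(b)=P\log(1+bY)=b\,P\Lambda_b$. For fixed $b$, the function $\sigma\mapsto P\log f_\theta$ has a single critical point, $\sigma=P\Lambda_b$, which is its global maximum. The tail index at that point is $\gamma_P(b)$, and the maximal value is
$$\Phi_P(b)=-1-\gamma_P(b)-\log P\Lambda_b .\tag{4}$$
Hence the roots of the likelihood equations correspond bijectively to the critical points of $\Phi_P$, and the local maxima of the likelihood to those of $\Phi_P$.

Let $W:(-1/e,\infty)\to(-1,\infty)$ be Lambert's function, the inverse of $x\mapsto xe^x$. Theorem 6.2 of Kalugin et al. (2011) states that
$$\int\log(1+by)\,\mu(dy)=W(b)\tag{5}$$
for $b>0$. Both sides are analytic on $(-1/e,\infty)$, so (5) holds on this interval. It follows that $\mu\Lambda_b=W(b)/b=e^{-W(b)}$, and therefore
$$\Phi_\mu(b)=-1\qquad\text{for all } b>-1/e .$$
Every such $b$ is thus critical, and it corresponds to $\gamma=W(b)$, $\sigma=e^{-\gamma}$. By monotone convergence, the profile is also $-1$ at $b=-1/e$. For $b<-1/e$, the density $f_\theta$ vanishes on a set of positive $\mu$-measure. This proves the first assertion.

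For the converse, $\Phi_P$ is analytic on $(0,\infty)$ and its critical points accumulate there. So it is constant, say equal to $-1-\log a$. By (4), $\gamma_P(b)e^{\gamma_P(b)}=ab$, that is, $\gamma_P(b)=W(ab)$. Now $\gamma_P'(b)=P\{(b+1/Y)^{-1}\}$ is the Stieltjes transform of the law of $1/Y$, and so it determines $P$. In view of (5), $P$ is the image of $\mu$ under $y\mapsto ay$. ∎

### 4.2. Proof of Theorem 3

#### 4.2.1. The upper bound

Let $P$ be a sample with distinct values $y_1<\dots<y_m$. We drop the index $P$. The function $\Phi$ is analytic on $D=(-1/y_m,\infty)$. It tends to $+\infty$ at the left end of $D$, because $\gamma(b)\to-\infty$ there.

Put $u(b)=P\{(1+bY)^{-1}\}$, which is positive on $D$ and satisfies $b\gamma'(b)=1-u(b)$. Differentiating (4), we get
$$w(b):=1+\gamma(b)-\frac1{u(b)}=\frac{b\,\gamma(b)}{u(b)}\,\Phi'(b).\tag{6}$$
All zeros below are counted with multiplicity. Suppose that $\Phi'$ has at least $N$ zeros in $D$. Since $b\gamma(b)$ has a double zero at $0$, the function $w$ has at least $N+2$ zeros in $D$, and $w'$ has at least $N+1$. Therefore
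$$M(b):=b\,u(b)^2w'(b)=b\,u'(b)+u(b)^2-u(b)^3$$
has at least $N+2$ zeros in $D$.

The function $M$ is rational. It has a pole of order exactly $3$ at each point $-1/y_j$, has no other pole, and vanishes at infinity. So it has at most $3m-1$ finite zeros. Between two consecutive poles, $u$ goes from $+\infty$ to $-\infty$, and $M\sim-u^3$ at both ends. This gives at least $m-1$ zeros of $M$ outside $D$. Hence $(N+2)+(m-1)\le3m-1$, that is, $N\le2m-2$.

Finally, there is a local minimum of $\Phi$ before its first local maximum, and one between any two local maxima. So there are at most $m-1$ local maxima.

#### 4.2.2. Samples attaining the bound

A sample of size $k$ is encoded by the polynomial $Q(b)=\prod_i(1+by_i)=e^{k\gamma(b)}$. By (4), for $b\in D$ with $b>-1/e$ and $b\ne0$,
$$Q(b)=e^{kW(b)}\quad\Longrightarrow\quad\Phi(b)=-1.\tag{7}$$
We shall construct a polynomial of degree $k$, with negative zeros, which meets $e^{kW}$ at $0$ and at $2k-1$ other points.

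Lagrange inversion (see Corless et al., 1996) gives, for $|b|<1/e$,
$$e^{kW(b)}=\sum_{j\ge0}d_jb^j,\qquad d_j=\frac{k(k-j)^{j-1}}{j!}.$$
For $k\ge2$, the coefficients $d_0=1,d_1,\dots,d_{k-1}$ are positive, $d_k=0$, and $d_{k+1}$ has the sign of $(-1)^k$. Let $T_k(b)=\sum_{j<k}d_jb^j$. The following proposition is proved in Section 4.3.

**Proposition 1.** *Let $k\ge2$.*

*(a) There are points $0<x_1<\dots<x_{k-1}$ at which $T_k-e^{kW}$ takes nonzero values of alternating signs.*

*(b) The polynomial $T_k$ has $k-1$ simple zeros in $(-\infty,-1/e)$.*

Put $a_j=j$ for $2\le j\le k$. Put $a_1=1$ if $k$ is even, and $a_1=-k^2$ if $k$ is odd. Then $d_{k+1}\sum_ja_j>0$. For small $\epsilon>0$, let $Q_\epsilon$ be the polynomial of degree at most $k$ which interpolates $e^{kW}$ at $0,\epsilon a_1,\dots,\epsilon a_k$.

As $\epsilon\to0$, $Q_\epsilon$ converges to the Taylor polynomial of order $k$, which is $T_k$. Its coefficient of $b^k$ is the divided difference of $e^{kW}$ at the nodes, namely
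$$d_{k+1}\,\epsilon\sum_ja_j+O(\epsilon^2),$$
which is positive for small $\epsilon$. By (b), $Q_\epsilon$ then has $k-1$ simple zeros in $(-\infty,-1/e)$, close to those of $T_k$. Its last zero is real. Since $Q_\epsilon(0)=1$, the product of the zeros shows that this last zero tends to $-\infty$. Thus $Q_\epsilon(b)=\prod_{i=1}^k(1+by_i)$ with distinct $y_i\in(0,e)$, and these numbers are our sample.

We now count the nonzero solutions of $Q_\epsilon=e^{kW}$.

- The nodes $\epsilon a_j$ give $k$ solutions, all smaller than $x_1$.
- By (a), for small $\epsilon$ there is a solution in each of the $k-2$ intervals $(x_i,x_{i+1})$.
- As $b\to\infty$, the function $e^{kW(b)}=(b/W(b))^k$ grows faster than $b^{k-1}$ and slower than $b^k$. Fix $x_*>x_{k-1}$ such that $T_k(x_*)<e^{kW(x_*)}$. For small $\epsilon$, the difference $Q_\epsilon-e^{kW}$ is negative at $x_*$ and positive near $+\infty$, which gives one more solution.

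By (7), $\Phi$ equals $-1$ at $2k-1$ points $z_1<\dots<z_{2k-1}$, with $z_2>0$. It has a critical point in each of the $2k-2$ gaps between them. By Section 4.2.1, there is no other critical point, and all are simple zeros of $\Phi'$. They are therefore alternately minima and maxima, starting with a minimum. The $k-1$ maxima lie to the right of $z_2$, so their tail indices are positive.

Simple zeros persist under small changes of the sample, and the upper bound prevents new ones from appearing. These properties thus hold on an open set of samples. ∎

### 4.3. Proof of Proposition 1

The polynomial $T_k$ is the grand partition function of unit hard rods on a circle of length $k$, a model whose limiting zeros were studied by Hauge and Hemmer (1963). What we need here is its oscillation around $e^{kW}$ on the positive axis.

#### 4.3.1. Proof of (a)

Let $\mathcal C$ be the space of smooth functions on $\mathbb R$ which tend to $0$ at $\pm\infty$ together with all their derivatives. For $k\ge2$ and $b=e^t$, put
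$$H_k(t)=\frac{T_k(b)-e^{kW(b)}}{k\,b^k}=\sum_{n=1}^k\frac{n^{k-n-1}}{(k-n)!}\,e^{-nt}-\frac1{k\,W(e^t)^k}.$$
Near $-\infty$, $H_k$ is a power series in $e^t$ without constant term. Near $+\infty$, we use the second expression and the relation $\frac{d}{dt}W(e^t)=W/(1+W)$, by which all the derivatives of $W^{-k}$ are rational functions of $W$ vanishing at infinity. Hence $H_k\in\mathcal C$.

Next, for $k\ge3$,
$$H_k'+kH_k=-H_{k-1}'.\tag{8}$$
Indeed, both sides are equal to
$$\sum_{n=1}^{k-1}\frac{n^{k-n-1}}{(k-n-1)!}\,e^{-nt}-\frac{W^{1-k}}{1+W}.$$
The operator $\mathcal J_j\varphi(t)=\int_0^\infty e^{-jx}\varphi(t-x)\,dx$ maps $\mathcal C$ into itself, commutes with differentiation, and inverts $d/dt+j$ on $\mathcal C$. So (8) reads $H_k=-(\mathcal J_kH_{k-1})'$. By induction,
$$H_k=(-1)^k\,\frac{d^{k-2}}{dt^{k-2}}\big(\mathcal J_k\cdots\mathcal J_3H_2\big),$$
where the product of operators is empty if $k=2$.

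Suppose that $\varphi\in\mathcal C$ takes nonzero values of alternating signs at $n\ge1$ points. By the mean value theorem and the limits at $\pm\infty$, $\varphi'$ does so at $n+1$ points. The function $\mathcal J_k\cdots\mathcal J_3H_2$ is not identically zero, since $H_k$ is not. Starting from $n=1$ and differentiating $k-2$ times, we obtain (a).

#### 4.3.2. Proof of (b)

We use the classical orthogonality argument for multipoint Padé approximants (see Gonchar and López Lagomasino, 1978).

The function $\Delta=k^{-1}\log T_k-W$ vanishes to order $k+1$ at $0$ and, by (a), at $k-2$ positive points. By Rolle's theorem, $\Delta'$ has $2k-2$ zeros $\beta_1,\dots,\beta_{2k-2}$ in $[0,\infty)$, the point $0$ being listed $k$ times. Let $[\varphi]$ denote the divided difference of $\varphi$ at these nodes. It vanishes on polynomials of degree at most $2k-4$.

Let $R$ be a polynomial of degree at most $k-2$. Then $[RT_k\Delta']=0$ and $[RT_k']=0$, so that $[RT_kW']=0$. By (5), $W'(b)=\mu\{(b-X)^{-1}\}$, where $X=-1/Y$ has a positive density on $(-\infty,-1/e)$. For $x<0$, the function
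$$b\mapsto\frac{R(b)T_k(b)-R(x)T_k(x)}{b-x}$$
is a polynomial of degree at most $2k-4$, and $[(\cdot-x)^{-1}]=-\prod_j(\beta_j-x)^{-1}$. Therefore
$$\mu\left\{\frac{R(X)\,T_k(X)}{\prod_j(\beta_j-X)}\right\}=0,$$
where the integrand is bounded and its denominator is positive.

If $T_k$ changed sign at fewer than $k-1$ points of $(-\infty,-1/e)$, we could choose $R$ with simple zeros at exactly those points. The integrand would then have constant sign, which is impossible. Since $T_k$ has degree $k-1$, this proves (b). ∎

### 4.4. Proof of Theorem 4

We perturb the Lambert law until two of its likelihood roots become exact roots of the given system. Below, $C$ denotes positive constants depending only on $K$.

In case (ii), replacing $g(y,\gamma,\sigma)$ by $g(ay,\gamma,a\sigma)$, we may assume that $a=1$. In both cases, put
$$\theta_j=(\gamma_j,e^{-\gamma_j}),\qquad b_j=\gamma_je^{\gamma_j},\qquad h=b_2-b_1,\qquad \bar\delta=\delta(\theta_1)+\delta(\theta_2).$$
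The $b_j$ lie in a compact interval $K'\subset(-1/e,\infty)$ depending only on $K$, and $(\gamma_2-\gamma_1)/C\le h\le C$. Taking $\kappa$ small, we may assume that $\bar\delta<1$.

#### 4.4.1. The scores along the flat curve

Let $S_b(y)=\Lambda_b(y)-e^{-W(b)}$, so that $\mu S_b=0$ for all $b>-1/e$. Its derivative with respect to $b$ is
$$\dot S_b=\partial_b\Lambda_b+\frac{e^{-2W(b)}}{1+W(b)} .$$
By (3), the functions $s_1=S_{b_1}$ and $s_2=\dot S_{b_1}$ span the scores at $\theta_1$. Likewise, $s_3=S_{b_2}$ and $s_4=\dot S_{b_2}$ span the scores at $\theta_2$. Their norms in the corresponding spaces $L^2(G_{\theta_j})$ are at most $C$, since the Fisher information is finite and continuous for $\gamma>-1/2$.

Let $F_j(y)$ be the divided difference of $b\mapsto S_b(y)$ at the first $j$ of the nodes $b_1,b_1,b_2,b_2$, and let $F=(F_1,\dots,F_4)^t$. Newton's formula gives
$$s_1=F_1,\qquad s_2=F_2,\qquad s_3=F_1+hF_2+h^2F_3,\qquad s_4=F_2+2hF_3+h^2F_4.\tag{9}$$

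Lemma 2 of the Appendix provides $\epsilon>0$ and a compact interval $J\subset(0,e)$, both depending only on $K$. It also provides probability measures $\nu_v$ on $J$, for $v\in[-\epsilon,\epsilon]^4$, such that $\nu_vF=v$. Their densities are positive, at most $C$, and affine in $v$. We decrease $\epsilon$ so that $e^{\epsilon}J\subset(0,e)$.

#### 4.4.2. Comparison of the system with the scores

Let $\Pi_j$ be the orthogonal projection of $L^2(G_{\theta_j})$ onto the span of the components of $g(\cdot,\theta_j)$. The number $\operatorname{eff}(\theta_j)$ is the product of the two squared canonical correlations between this plane and the plane of the scores. Each of them is therefore at least $\operatorname{eff}(\theta_j)$. Consequently, every $\varphi$ in the plane of the scores satisfies
$$\|\varphi-\Pi_j\varphi\|\le\delta(\theta_j)\,\|\varphi\| .$$
As $\delta(\theta_j)<1$, the projection $\Pi_j$ maps the plane of the scores onto that of $g(\cdot,\theta_j)$.

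Put $\eta_i=s_i-\Pi_1s_i$ for $i=1,2$, and $\eta_i=s_i-\Pi_2s_i$ for $i=3,4$. These functions are continuous on $(0,e)$. The functions $s_1-\eta_1$ and $s_2-\eta_2$ span the components of $g(\cdot,\theta_1)$, while $s_3-\eta_3$ and $s_4-\eta_4$ span those of $g(\cdot,\theta_2)$.

Since $f_{\theta_j}\ge1/C$ on $(0,e)$, we have $\int_0^e|\eta_i(y)|\,dy\le C\bar\delta$. For $v\in[-\epsilon,\epsilon]^4$ and $|\tau|\le\epsilon$, define
$$\xi_i=\int\eta_i(y)\,\nu_v(dy)\quad(i=1,2),\qquad \xi_i=\int\eta_i(e^{-\tau}y)\,\nu_v(dy)\quad(i=3,4).$$
These are continuous functions of $(v,\tau)$, and
$$|\xi_i|\le C\bar\delta.\tag{10}$$

#### 4.4.3. A fixed point argument

We look for $(v,\tau)$ such that
$$\int g(y,\theta_1)\,\nu_v(dy)=0\qquad\text{and}\qquad\int g(e^{-\tau}y,\theta_2)\,\nu_v(dy)=0.\tag{11}$$
Let $\omega(y)=y/(1+b_2y)$. Then
$$\partial_\tau\, s_3(e^{-\tau}y)=-\omega(e^{-\tau}y),\qquad \partial_\tau\, s_4(e^{-\tau}y)=\omega(e^{-\tau}y)^2 .$$
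For $j=1,2$, put
$$\alpha_j=\int_0^1\!\!\int\omega(e^{-x\tau}y)^j\,\nu_v(dy)\,dx .$$
These are continuous functions of $(v,\tau)$ with values in $[1/C,C]$. By (9) and the identity $\nu_vF=v$, the equations (11) are equivalent to
$$v_1=\xi_1,\qquad v_2=\xi_2,\qquad h^2v_3-\alpha_1\tau=\zeta_3,\qquad 2hv_3+h^2v_4+\alpha_2\tau=\zeta_4,\tag{12}$$
where $\zeta_3=\xi_3-\xi_1-h\xi_2$ and $\zeta_4=\xi_4-\xi_2$.

*Case (i).* We take $v_4=0$. Then (12) holds at any fixed point of the continuous map
$$(v_1,v_2,v_3,\tau)\longmapsto\left(\xi_1,\ \xi_2,\ \frac{\alpha_2\zeta_3+\alpha_1\zeta_4}{h(2\alpha_1+h\alpha_2)},\ \frac{h\zeta_4-2\zeta_3}{2\alpha_1+h\alpha_2}\right).$$
By (10), its coordinates are bounded by $C\bar\delta/h\le C\kappa$.

*Case (ii).* We take $\tau=0$. Then (12) holds at any fixed point of the continuous map
$$v\longmapsto\left(\xi_1,\ \xi_2,\ \frac{\zeta_3}{h^2},\ \frac{h\zeta_4-2\zeta_3}{h^3}\right).$$
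Its coordinates are bounded by $C\bar\delta/h^3\le C\kappa$.

If $\kappa\le\epsilon/C$, the map sends $[-\epsilon,\epsilon]^4$ into itself in either case. Brouwer's theorem then gives a solution of (11).

We finally apply Lemma 1 to $\nu_v$ and to the function $y\mapsto\big(g(y,\theta_1),g(e^{-\tau}y,\theta_2)\big)$ on $J$. For every large $k$, it gives a sample of size $k$ whose empirical distribution satisfies (11). In case (ii), $\theta_1$ and $\theta_2$ are roots for this sample. In case (i), by equivariance, $\theta_1$ and $(\gamma_2,e^{\tau-\gamma_2})$ are roots. These points are admissible, because $J$ and $e^{-\tau}J$ lie in $(0,e)$. ∎

### 4.5. Proof of Corollary 1

If the system is single-rooted and equivariant, Theorem 4(i) gives
$$\delta(\gamma)+\delta(\gamma')\ge\kappa|\gamma-\gamma'|\qquad\text{for all }\gamma,\gamma'\in K .$$
As $K$ is arbitrary, $\delta$ has at most one zero.

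Choose $\gamma_n\in K$ such that $\delta(\gamma_n)\to\inf_K\delta$ and $\gamma_n\to\gamma_*$. For every $\gamma\in K$,
$$2\delta(\gamma)\ \ge\ \delta(\gamma)+\inf_K\delta\ \ge\ \kappa|\gamma-\gamma_*| .$$
By (2), assertion (i) follows with $r=-\gamma_*$ and $\kappa'=\kappa(1+2\min K)/2$. Assertion (ii) follows from Theorem 4(ii) and Fubini's theorem. ∎

### 4.6. Proof of Theorem 1

The function $\psi_r$ is strictly convex and has mean zero under the standard exponential law, so $\psi_r(1)<0$. By strict convexity,
$$q\mapsto(1-q)\psi_r(0)+q\psi_r(1/q)$$
is strictly decreasing on $(0,1]$. Its limit at $0$ is $+\infty$ if $r\ge0$, and $1/|r|-1/(1-r)>0$ if $r<0$. Hence $q_r$ is well defined. For a constant sample, the first equation forces $E=1$, so there is no root and $\mathcal R(c)$ is empty. We now consider a nonconstant sample.

*Proof of (i).* Let $P$ give positive weights $p_i$ to the observations, and let $q(p)$ be the total weight of the largest value. The first equation means that $\sigma=P\Lambda_b$. The second then reads $Z(b)=0$, where
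$$Z(b)=P\psi_r(E_b),\qquad E_b=\Lambda_b/P\Lambda_b .$$
The quantity $\chi_b(y)=-\partial_b\Lambda_b(y)/\Lambda_b(y)$ is the mean of the increasing function $x/(1+bx)$ over $[0,y]$, for the weight $dx/(1+bx)$. It is thus strictly increasing in $y$, and so is $\psi_r'(E_b(y))$. With the covariance taken under the probability $E_b\,dP$, it follows that
$$Z'(b)=-\operatorname{Cov}\big(\chi_b,\ \psi_r'(E_b)\big)<0.\tag{13}$$

As $b\to\infty$, $Z(b)$ tends to $\psi_r(1)<0$. As $b\downarrow-1/\max_iy_i$, it tends to $(1-q)\psi_r(0)+q\psi_r(1/q)$ with $q=q(p)$. So $P$ has a root if and only if $q(p)<q_r$. This root $\vartheta(p)$ is unique, and it is continuous in $p$ by (13).

The region $\mathcal R(c)$ is the image under $\vartheta$ of the convex set of weights
$$\Big\{p\ :\ \prod_ikp_i\ge e^{-c/2},\ \ q(p)<q_r\Big\}.$$
It is therefore connected.

*Proof of (ii).* If $q(p)\ge q_r>1/k$, the inequality of arithmetic and geometric means gives $\prod_ikp_i\le e^{-c_k/2}$. For $c<c_k$, the constraint $q(p)<q_r$ is thus redundant, and $\mathcal R(c)$ is compact.

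The points $g_r(y_i,\theta)$ are distinct and lie on a strictly convex curve, so they are not collinear. Hence $l(\theta)<\infty$ exactly when $0$ is interior to their convex hull, which is an open condition on $\theta$. On this open set (Owen, 1990),
$$l(\theta)=2\max_\lambda\sum_i\log\big(1+\lambda^tg_r(y_i,\theta)\big),$$
and the optimal weights are $p_i=k^{-1}(1+\lambda^tg_r(y_i,\theta))^{-1}$. The maximizer $\lambda$ is smooth in $\theta$ by the implicit function theorem, and
$$\nabla l=2k\,A_p^t\lambda,\qquad A_p=\sum_ip_i\,\partial_{(b,\sigma)}\,g_r(y_i,\theta).$$
Since $\sum_ip_iE_i=1$, a direct computation gives $\det A_p=Z'(b)/\sigma$, which is nonzero by (13).

So $\nabla l=0$ only if $\lambda=0$, that is, only at the root. There the Hessian of $l$ is $2kA_p^tB_p^{-1}A_p$, where $B_p=k^{-1}\sum_ig_r(y_i,\theta)g_r(y_i,\theta)^t$, and it is positive definite. By the Morse lemma, $\mathcal R(c')$ is a disc for small $c'>0$. The set $\{c'\le l\le c\}$ is compact and contains no critical point, so $\mathcal R(c)$ is diffeomorphic to $\mathcal R(c')$ (Milnor, 1963, Theorem 3.1). ∎

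## 5. Conclusion

In the GPD model, a pair of estimating equations cannot both have a unique root and be efficient everywhere. Zhang's equations give connected empirical likelihood regions. Among equivariant single-rooted systems, they are efficient for as many tail indices as possible, and their loss elsewhere has the smallest possible order. The likelihood equations can have $2k-2$ roots, and for the Lambert law they have a whole curve of roots.

These are worst-case statements, and they do not say how often multiple roots occur in practice. They also do not restrict procedures which use a pilot estimate or a rule for choosing among roots. Finally, the constant $\kappa$ comes from a compactness argument and may be small. We do not claim that Zhang's systems have the best constant, and its value remains open.

## 6. Appendix

**Lemma 2.** *Let $K'\subset(-1/e,\infty)$ be a compact interval, and let $F$ be defined as in Section 4.4.1. There are $\epsilon>0$, $C<\infty$ and a compact interval $J\subset(0,e)$, depending only on $K'$, with the following property. For all $b_1,b_2\in K'$, there are probability measures $\nu_v$ on $J$, $v\in[-\epsilon,\epsilon]^4$, such that $\nu_vF=v$. Their densities are positive on $J$, at most $C$, and affine in $v$.*

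*Proof.* The divided differences are also defined when $b_1=b_2$, and $F$ is jointly continuous on the compact set $[0,e]\times K'\times K'$. Since $\mu S_b=0$ for all $b$, we have $\mu F=0$.

With $(\beta_1,\dots,\beta_4)=(b_1,b_1,b_2,b_2)$, the relation $\partial_yS_b=(1+by)^{-1}$ gives
$$F_j'(y)=\frac{(-y)^{j-1}}{\prod_{i\le j}(1+\beta_iy)} .$$
These four functions vanish to different orders at $0$. So no nontrivial linear combination of the $F_j$ is constant on $(0,e)$. The covariance matrix $\Sigma$ of $F$ under $\mu$ is therefore positive definite, uniformly in $(b_1,b_2)$ by compactness.

Let $\mu_J$ be $\mu$ conditioned on $J$, and let $m_J$ and $\Sigma_J$ be the mean and the covariance of $F$ under $\mu_J$. As $J$ increases to $(0,e)$, we have $m_J\to0$ and $\Sigma_J\to\Sigma$, uniformly in $(b_1,b_2)$. Define
$$d\nu_v=\big\{1+(v-m_J)^t\,\Sigma_J^{-1}(F-m_J)\big\}\,d\mu_J .$$
This measure has mass $1$ and satisfies $\nu_vF=v$. For $J$ large enough and $\epsilon$ small enough, the factor in braces lies in $[1/2,3/2]$. As $\mu$ has a positive continuous density on $J$, the lemma follows. ∎

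The last lemma expresses the efficiency of Zhang's estimator in our notation.

**Lemma 3.** *For $r<1/2$ and $\gamma>-1/2$, the system $g_r$ has efficiency*
$$\frac{(1-2r)(1+2\gamma)}{(1+\gamma-r)^2}=1-\Big(\frac{\gamma+r}{1+\gamma-r}\Big)^2 .$$

*Proof.* One has $\partial_b\Lambda_b+\sigma^2/(1+\gamma)=-\sigma^2\psi_{-\gamma}(E)$. By (3), the scores are thus spanned by $E-1$ and $\psi_{-\gamma}(E)$.

Let $\tilde\psi_r$ be the residual of $\psi_r(E)$ after projection on $E-1$. The efficiency is the squared correlation between $\tilde\psi_r$ and $\tilde\psi_{-\gamma}$. From $\mathbb E\,e^{rE}=(1-r)^{-1}$ and $\operatorname{Cov}(e^{rE},E)=r(1-r)^{-2}$, we obtain
$$\mathbb E\big(\tilde\psi_r\tilde\psi_{r'}\big)=\frac1{(1-r)^2(1-r')^2(1-r-r')},\qquad r,r'<\tfrac12,$$
first for $rr'\ne0$ and then by continuity. The result follows. ∎
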